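\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{pbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Kernel selection with two layers and Tur\'an numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-layer kernel machine with a linear second layer performs multiple kernel learning, and with real outputs it never needs more basis kernels than examples. This paper determines how much of this sparsity survives when the second layer is non-linear. For a Gaussian second layer and $\ell\geq 6$ examples, the number of basis kernels needed in the worst case is exactly $\lfloor \ell^2/4\rfloor+\ell$. The upper bound holds for all losses and monotone regularizers, and it is attained by a least squares problem with linear basis kernels. For $q$ outputs and $\ell$ above an explicit threshold, the exact value is $t_{q+1}(\ell)+q\ell-(q+1)\binom q2$, where $t_{q+1}(\ell)$ is a Tur\'an number. Finally, among radial and dot-product second layers, only the affine ones admit a sub-quadratic bound.
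\end{abstract}

\section{Introduction}

One attraction of multiple kernel learning \cite{Lanckriet04} is that few basis kernels are selected. By Carath\'eodory's theorem, the number needed at the optimum is at most linear in the number $\ell$ of examples, however large the dictionary \cite{Micchelli05,Argyriou05}. Dinuzzo \cite{Dinuzzo10} identified multiple kernel learning with the training of a composition $f_2\circ f_1$, where $f_1$ has one component for each basis kernel and $f_2$ is linear. His representer theorem also covers non-linear $f_2$, and limits each layer to $\ell$ kernel centers. It does not limit the number of non-zero components of $f_1$, and his analysis of kernel selection concerns the linear case only.

Non-linear second layers have been studied from several directions. Bohn, Griebel and Rieger \cite{Bohn19} extended the representer theorem to any depth, and Dinuzzo's least squares method RLS2 to non-linear outer kernels. Their number of parameters grows with the number of components. With one linear basis kernel per feature, one obtains the feature scaling methods of \cite{Weston00,Grandvalet02}, whose selection properties are analyzed at the population level in \cite{Ruan25}. The closest result to ours is due to Jacot, Golikov, Hongler and Gabriel \cite{Jacot22}, for homogeneous neural networks with weight decay. They bound the width by $\ell(\ell+1)$ through Carath\'eodory's theorem, and give an example that needs $\ell^2/4$ neurons. For a radial second layer, the same counting argument gives $\binom\ell2$ basis kernels. We know of no better published upper bound, and of no super-linear lower bound.

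In this paper, the exact value is found. In section \ref{sec2}, it is shown that about half of Carath\'eodory's bound can be removed when the output is real. Up to a linear term, only pairs of examples whose second-layer coefficients have opposite signs need to be counted. With several outputs, these are the pairs of coefficient vectors that form an obtuse angle, and Tur\'an's theorem applies. In section \ref{sec3}, we construct datasets that attain the resulting bound for the Gaussian kernel. We also prove that the linear bound of multiple kernel learning fails for every other radial kernel, and for every non-affine dot-product kernel. Section \ref{sec4} quantifies the cost of discarding kernels on an explicit dataset. Proofs are collected in the Appendix.

\section{A sparse representer theorem for radial second layers}\label{sec2}

Let $\widetilde K_1,\dots,\widetilde K_m$ be positive kernels on a set $X$. As in \cite{Dinuzzo10}, the first layer belongs to the reproducing kernel Hilbert space $\mathcal H_1$ of $\mathbb R^m$-valued functions with kernel $\mathrm{diag}\{\widetilde K_1,\dots,\widetilde K_m\}$, so that $\|f_1\|^2=\sum_k\|f_1^k\|^2$. The $k$-th kernel is \emph{selected} if $f_1^k\neq0$. The second layer belongs to the space $\mathcal H_2$ of functions from $\mathbb R^m$ to $\mathbb R^q$ with kernel
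\[
K^2(z,z')=\varphi(\rho(z,z'))\,I_q .
\]
We consider two families, both positive in every dimension $m$.
\begin{itemize}
\item \emph{Radial kernels:} $\rho(z,z')=\|z-z'\|^2$ and $\varphi(t)=\int e^{-tu}\,d\mu(u)$, with $\mu$ a probability measure on $(0,\infty)$. Examples are the Gaussian, Laplace and Mat\'ern kernels. On $(0,\infty)$, the function $\varphi$ is smooth, $\varphi'<0$ and $\varphi''>0$. Kernel matrices at distinct points are positive definite.
\item \emph{Dot-product kernels:} $\rho(z,z')=z^Tz'$ and $\varphi$ is an everywhere convergent power series with non-negative coefficients. Multiple kernel learning corresponds to $\varphi(t)=t$.
\end{itemize}

\begin{pbm}\label{P1}
\[
\min_{f_1\in\mathcal H_1,\ f_2\in\mathcal H_2}\ \sum_{i=1}^{\ell}L_i\big(f_2(f_1(x_i))\big)+R_1(\|f_1\|)+R_2(\|f_2\|).
\]
\end{pbm}

The losses $L_i$ are arbitrary, and $R_1,R_2$ are non-decreasing with values in $[0,+\infty]$. For an instance that has minimizers, consider the least number of kernels selected by a minimizer. For a given second layer $(\varphi,\rho)$, the \emph{selection number} $s_q(\ell)$ is the supremum of this quantity over all instances, with $m$ unrestricted.

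Two bounds follow from linear algebra. If $f_2(z)=b+\sum_kW_kz^k$ is affine, the predictions minus $b$ are a combination of fixed $\ell\times q$ matrices with coefficients $d_k=\|W_k\|\|f_1^k\|$. Any linear dependence allows one to cancel a coefficient without increasing $\sum_k d_k$. Making $\|W_k\|$ and $\|f_1^k\|$ proportional to $\sqrt{d_k}$ then increases neither norm. Hence
\begin{equation}\label{Elin}
s_q(\ell)\leq q\ell\qquad\text{for an affine second layer.}
\end{equation}
In general, let $\mathcal S$ be the space of symmetric $\ell\times\ell$ matrices, with zero diagonal in the radial case. For $g\in\mathbb R^\ell$, define $M(g)\in\mathcal S$ by
\[
M(g)_{ij}=\rho(g_i,g_j).
\]
If $f_1^k(x_i)=\sqrt{d_k}\,g_i^k$, the kernel matrix of the second layer is $\varphi[\sum_kd_kM(g^k)]$, where brackets denote entrywise application. The same cancellation gives $s_q(\ell)\leq\dim\mathcal S$, which is $\binom\ell2$ for radial kernels.

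Let $t_r(\ell)$ be the number of edges of the complete $r$-partite graph on $\ell$ vertices whose classes are \emph{balanced}, that is, differ in size by at most one. Define
\[
N_q(\ell):=t_{q+1}(\ell)+q\ell-(q+1)\binom q2 .
\]
Our exact results hold under the condition
\begin{equation}\label{Esize}
\left\lfloor\frac{\ell}{q+1}\right\rfloor\geq\max\left\{3q,\ q\binom q2+1\right\}.
\end{equation}
For $q=1$, this means $\ell\geq6$, and $N_1(\ell)=\lfloor\ell^2/4\rfloor+\ell$.

\begin{thm}\label{T1}
Let the second layer be radial. For every pair $(f_1,f_2)$ there is a pair with the same predictions at $x_1,\dots,x_\ell$, and no larger norm in either layer, that selects at most $t_{q+1}(\ell)+q\ell$ kernels. Under (\ref{Esize}), this number can be replaced by $N_q(\ell)$. The same bounds therefore hold for $s_q(\ell)$.
\end{thm}

Both Theorem \ref{T1} and its converse rest on one computation. Write $\langle A,B\rangle=\mathrm{tr}(A^TB)$ and $\|A\|_K^2=\langle A,K^{-1}A\rangle$, and let $\odot$ be the entrywise product. For $Y\in\mathbb R^{\ell\times q}$, $\nu\geq0$ and $M\in\mathcal S$, put
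\begin{equation}\label{EJ}
K=\varphi[M]+\nu I,\qquad C=K^{-1}Y,\qquad J(M)=\langle Y,K^{-1}Y\rangle,
\end{equation}
whenever $K$ is positive definite. Let $c_i^T$ be the rows of $C$. The first derivative of $J$ in a direction $H\in\mathcal S$, and half of the second derivative, are
\begin{align}
J'(M)H&=-\langle C,(\varphi'[M]\odot H)C\rangle,\label{EJ1}\\
Q(H)&=\|(\varphi'[M]\odot H)C\|_K^2-\frac12\sum_{i,j}(c_i^Tc_j)\,\varphi''(M_{ij})H_{ij}^2 .\label{EJ2}
\end{align}
In the radial case, diagonal terms are omitted. The last sum can then contribute positive curvature only through the edges of the graph
\[
\Gamma(C):=\{\{i,j\}:\ c_i^Tc_j<0\}.
\]
The next Lemma counts the linear conditions that remove all positive terms from (\ref{EJ2}).

\begin{lem}\label{L1}
For any $C\in\mathbb R^{\ell\times q}$, the linear map
\[
\Lambda_C(H)=\big((H_{ij})_{\{i,j\}\in\Gamma(C)},\ HC\big),
\]
defined on symmetric matrices with zero diagonal, has rank at most $t_{q+1}(\ell)+q\ell$. Under (\ref{Esize}), its rank is at most $N_q(\ell)$.
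\end{lem}

\section{Lower bounds for regularized least squares with two layers}\label{sec3}

The lower bounds need only the setting of linear RLS2 in \cite{Dinuzzo10}, with the second layer changed. Let $X=\mathbb R^m$ and $\widetilde K_k(x,x')=x^kx'^k$. Then $f_1^k(x)=w_kx^k$ and $\|f_1\|^2=\sum_kw_k^2$, so that selecting a kernel means selecting a feature.

\begin{pbm}\label{P2}
\[
\min_{f_1,f_2}\ \frac12\sum_{i=1}^{\ell}\|y_i-f_2(f_1(x_i))\|^2+\frac\lambda2\|f_1\|^2,\quad\text{subject to}\quad\|f_2\|\leq1 .
\]
\end{pbm}

We say that $m$ kernels \emph{can be forced} if, for every $\lambda>0$, there are $\ell$ examples in $\mathbb R^m\times\mathbb R^q$ for which Problem \ref{P2} has minimizers and every minimizer selects all $m$ kernels. This implies $s_q(\ell)\geq m$.

There are two obstacles to forcing many kernels. The problem is not convex, whereas the claim concerns its global minimizers. Moreover, a feature can only contribute a matrix of the special form $M(g)$. Lemma \ref{L2} deals with both by placing all the features near one vector, so that global optimality has to be checked along a single ray.

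\begin{lem}\label{L2}
Let $J$ be as in (\ref{EJ}) with $\nu>0$, let $M^0=M(g^0)$, and let $\mathcal W\subseteq\mathcal S$ be a subspace of dimension $m$. Assume the following.
\begin{enumerate}
\item[(a)] $J$ is of class $C^2$ near $M^0$, and the form (\ref{EJ2}) at $M^0$ is positive definite on $\mathcal W$.
\item[(b)] $p:=-J'(M^0)M^0>0$, and $t=1$ is the unique minimizer of $J(tM^0)+pt$ over $t\geq0$.
\item[(c)] For small $\delta>0$ there are vectors $g^1_\delta,\dots,g^m_\delta$, tending to $g^0$ as $\delta\to0$, such that the span of the matrices $M(g^k_\delta)$ has a basis converging to a basis of $\mathcal W$.
\end{enumerate}
Then $m$ kernels can be forced.
\end{lem}

\subsection{Gaussian second layers}

\begin{thm}\label{T2}
Assume (\ref{Esize}), and let the second layer be radial with $\varphi''(0)<\infty$. Then $N_q(\ell)-q-1$ kernels can be forced. If $\varphi''(0)<\frac43\varphi'(0)^2$, then $N_q(\ell)$ kernels can be forced. In particular, for the Gaussian kernel,
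\[
s_q(\ell)=t_{q+1}(\ell)+q\ell-(q+1)\binom q2 .
\]
\end{thm}

For one and two outputs, the formula reads
\[
s_1(\ell)=\lfloor\ell^2/4\rfloor+\ell\quad(\ell\geq6),\qquad s_2(\ell)=\lfloor\ell^2/3\rfloor+2\ell-3\quad(\ell\geq18).
\]
The threshold $6$ cannot be lowered, since $\binom\ell2<\lfloor\ell^2/4\rfloor+\ell$ for $1\leq\ell\leq5$.

\subsection{General second layers}

A different construction gives a quadratic lower bound without smoothness at the origin, and also applies to polynomial kernels.

\begin{thm}\label{T3}
Let $\ell\geq3$, and let the second layer be any radial kernel or any non-affine dot-product kernel. Then $t_{q+1}(\ell-2)+\ell-1$ kernels can be forced. For $q=1$, this number equals $\lfloor\ell^2/4\rfloor$.
\end{thm}

Together with (\ref{Elin}), this gives a dichotomy within the two families: for fixed $q$, the selection number is $O(\ell)$ if the second layer is affine, and of order $\ell^2$ otherwise. The second alternative already holds for $\varphi(t)=t+\varepsilon t^2$ with any $\varepsilon>0$. Theorems \ref{T1} and \ref{T3} also show that, for fixed $q$, all radial kernels have the same leading term:
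\[
s_q(\ell)=\frac{q}{q+1}\cdot\frac{\ell^2}{2}+O(\ell).
\]

\section{An explicit dataset}\label{sec4}

The features produced by Lemma \ref{L2} are almost collinear, and the Lemma does not estimate the loss caused by discarding some of them. For a norm-constrained interpolation problem, such an estimate can be obtained on a simple dataset. Like the example of \cite{Jacot22}, it is built on a bipartite graph.

Let $\ell=2n$, with $n$ labels equal to $1$ and $n$ equal to $-1$. Introduce one feature for each pair $(a,b)$ with $y_a=1$ and $y_b=-1$. Its value is $1$ on example $a$, $-1$ on example $b$, and $0$ on the others. Use linear basis kernels and $\varphi(t)=e^{-t}$ in the radial family.

\begin{pbm}\label{P3}
\[
\min_{f_1,f_2}\|f_2\|^2,\quad\text{subject to}\quad\|f_1\|^2\leq\tfrac1{10},\qquad f_2(f_1(x_i))=y_i\quad(i=1,\dots,\ell).
\]
\end{pbm}

\begin{thm}\label{T4}
Problem \ref{P3} attains its minimum value $V>0$. Every feasible pair that selects $s$ kernels satisfies
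\[
\|f_2\|^2\geq\left[1+\frac1{40}\left(\frac1s-\frac4{\ell^2}\right)\right]V .
\]
\end{thm}

Thus, reaching relative accuracy $\varepsilon$ requires at least a constant times $\min\{1/\varepsilon,\ell^2\}$ kernels, and all $\ell^2/4$ are needed at the optimum.

\section{Conclusions}

The representer theorem for two-layer machines does not depend on the linearity of the second layer, but the sparsity of multiple kernel learning does. Any radial or non-affine dot-product second layer raises the worst-case number of selected kernels from linear to quadratic. For radial kernels the leading term is a Tur\'an number, and for the Gaussian kernel the upper and lower bounds coincide under (\ref{Esize}). We have not determined the exact value outside that range, for general radial kernels, or for non-affine dot-product kernels.

\appendix
\section*{Appendix (proofs)}

We use two results on graphs with $\ell$ vertices and no clique of size $r+1$, where $r\geq2$. Such a graph has at most $t_r(\ell)$ edges \cite{Turan41}. If $\ell\geq2r+1$ and the graph is not $r$-partite, it has at most $t_r(\ell)-\lfloor\ell/r\rfloor+1$ edges \cite{Brouwer81,Kang05}.

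We also use the following identity. Let $\nu>0$, $K_t=\varphi[tM^0]+\nu I$ and $Y=K_1C$. Expanding $Y=K_tC-(K_t-K_1)C$ gives
\begin{equation}\label{Eray}
J(tM^0)=J(M^0)-\langle C,(K_t-K_1)C\rangle+\|(K_t-K_1)C\|^2_{K_t}.
\end{equation}

\medskip
\noindent\textbf{Proof of Lemma \ref{L1}}

The graph $\Gamma(C)$ has no clique of size $q+2$. Indeed, any $q+2$ vectors of $\mathbb R^q$ satisfy a non-trivial relation $\sum\theta_ic_i=0$ with $\sum\theta_i=0$. If they were pairwise obtuse, the vector $u=\sum_{\theta_i>0}\theta_ic_i=\sum_{\theta_j<0}|\theta_j|c_j$ would satisfy $u^Tu<0$. The first bound follows from Tur\'an's theorem.

Now assume (\ref{Esize}). For $n\geq q$, the symmetric $n\times n$ matrices that annihilate $q$ given vectors form a space of dimension at least $\binom{n-q+1}2$. In particular, $H\mapsto HC$ has rank at most $q\ell-\binom q2$. If $\Gamma(C)$ is not $(q+1)$-partite, then
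\[
\mathrm{rank}\,\Lambda_C\leq t_{q+1}(\ell)-\left\lfloor\frac\ell{q+1}\right\rfloor+1+q\ell-\binom q2\leq N_q(\ell).
\]
Otherwise, partition the vertices into independent sets of sizes $n_1,\dots,n_{q+1}\geq0$. The null space of $\Lambda_C$ contains all block diagonal $H$ with zero diagonal and $HC=0$. A block of size $n$ contributes a dimension of at least
\[
\beta(n):=\binom{(n-q)_+}2-q .
\]
For $n\geq q$ this number is $\binom{n-q+1}2-n$, and for $n<q$ it is negative. Since $\beta$ is convex on the integers, $\sum_\alpha\beta(n_\alpha)$ is smallest for balanced sizes. These are at least $q$, and there $\beta(n)=\binom n2-qn+\binom q2$. Hence
\[
\mathrm{rank}\,\Lambda_C\leq\binom\ell2-\sum_\alpha\beta(n_\alpha)\leq N_q(\ell).
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}}

Among all pairs with the given predictions and no larger norms, take one that selects the least number $s$ of kernels, and call it $(f_1,f_2)$. Assume $s\geq1$, and number the selected kernels $1,\dots,s$. For $d\in\mathbb R^s_+$, let $f_{1,d}$ have components $\sqrt{d_k}\,\|f_1\|f_1^k/\|f_1^k\|$ for $k\leq s$, and zero components otherwise. Then $\|f_{1,d}\|^2=\|f_1\|^2\sum_kd_k$, and $f_{1,d^*}=f_1$ for a vector $d^*$ with $\sum_kd_k^*=1$.

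Examples with the same image under $f_1$ have the same prediction, and the same image under every $f_{1,d}$. Keep one example from each such group, and let $Y$ contain their predictions. Write their matrix of squared distances under $f_{1,d}$ as $M_d=\sum_kd_kM(g^k)$. The least squared norm of a second layer that reproduces $Y$ is
\[
G(d)=\sup_{B}\big(2\langle B,Y\rangle-\langle B,\varphi[M_d]B\rangle\big)\in[0,+\infty].
\]
This function is lower semi-continuous. When all $d_k>0$, the retained images are distinct, so $G$ is smooth and $G(d)=J(M_d)$ with $\nu=0$. By minimality of $s$,
\begin{equation}\label{Epos}
\sum_kd_k\leq1\ \text{ and }\ G(d)\leq G(d^*)\quad\Longrightarrow\quad d_k>0\text{ for all }k .
\end{equation}

We next find a point at which a strict second-order condition holds. For $n\geq1$, let $d^n$ minimize
\[
G(d)+\tfrac1n\,e^{n(\eta_n(d)-1)},\qquad\eta_n(d):=\sum_kd_k-\frac{\|d\|^2}{n},
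\]
over the compact set $\{d\geq0,\ \sum_kd_k\leq2\}$. Comparison with $d^*$ gives
\[
G(d^n)\leq G(d^*)+\frac1n,\qquad\eta_n(d^n)\leq1+\frac{\log(nG(d^*)+1)}{n}.
\]
Every limit point of $(d^n)$ therefore satisfies the hypotheses of (\ref{Epos}). Hence $d^n$ is an interior point for some $n$, which we fix. Let $\chi=e^{n(\eta_n(d^n)-1)}>0$. The first-order condition at $d^n$ is $\nabla G=-\chi\nabla\eta_n$. If $\Delta^T\nabla G=0$, then also $\Delta^T\nabla\eta_n=0$, and the second-order condition gives
\begin{equation}\label{Estrict}
\Delta^T(\nabla^2G)\Delta\geq\frac{2\chi}{n}\|\Delta\|^2 .
\end{equation}

Let $M=M_{d^n}$, and let $C$ be as in (\ref{EJ}). Suppose that $H=\sum_k\Delta_kM(g^k)$ satisfies $\Lambda_C(\varphi'[M]\odot H)=0$. By (\ref{EJ1}), $\Delta^T\nabla G=0$. Since $\varphi'<0$, the matrix $H$ vanishes on $\Gamma(C)$, so (\ref{EJ2}) gives $Q(H)\leq0$. By (\ref{Estrict}), $\Delta=0$. Thus $\Delta\mapsto\Lambda_C(\varphi'[M]\odot H)$ is injective, and $s\leq\mathrm{rank}\,\Lambda_C$. Appending zero rows to $C$ until it has $\ell$ rows does not decrease this rank, so Lemma \ref{L1} applies.

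\medskip
\noindent\textbf{Proof of Lemma \ref{L2}}

Write $M^k=M(g^k_\delta)$ and $d^*=(1/m,\dots,1/m)$. For $d\geq0$, define
\[
F_\delta(d)=J\Big(\sum_kd_kM^k\Big)+\sum_kp_kd_k,\qquad p_k=-J'\Big(\sum_jd^*_jM^j\Big)M^k .
\]
Then $d^*$ is a stationary point of $F_\delta$, and $p_k\to p$ as $\delta\to0$. By (c), the $M^k$ are linearly independent for small $\delta$. By (a), (c) and continuity, there is $\varepsilon>0$ such that, for all small $\delta$, the function $F_\delta$ is strictly convex on
\[
D=\Big\{d\geq0:\ \Big|\sum_kd_k-1\Big|\leq\varepsilon\Big\}.
\]
Since $J\geq0$ and $p_k\geq p/2$, minimizers of $F_\delta$ over $d\geq 0$ exist and satisfy $\sum_kd_k\leq2J(0)/p$. On bounded sets, $F_\delta(d)$ converges uniformly to $J(tM^0)+pt$, where $t=\sum_kd_k$. By (b), all the minimizers lie in $D$ for small $\delta$. Fix such a $\delta$. Then $d^*$ is the unique global minimizer of $F_\delta$.

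To obtain a dataset, let $\kappa>0$, take the rows of $\kappa Y$ as outputs, and set
\[
x_i^k=b_k\,(g^k_\delta)_i,\qquad b_k^2=\frac{\lambda}{\nu\kappa^2p_k}.
\]
Let $E$ be the objective of Problem \ref{P2}, and let $\widetilde E=E+\frac\nu2\|f_2\|^2$. Minimizing $\widetilde E$ over all $f_2\in\mathcal H_2$ is kernel ridge regression. Its value is $\frac{\nu\kappa^2}2F_\delta(d)$, where $d_k=b_k^2w_k^2$. Hence $\widetilde E$ has minimizers, and all of them have $d=d^*$.

At such a minimizer $f_2\neq0$, since otherwise $f_1=0$ would be better. The norm of $f_2$ is proportional to $\kappa$, so we can choose $\kappa$ to make it one. On the set $\|f_2\|\leq1$ we then have
\[
E\geq\widetilde E-\frac\nu2\geq\min\widetilde E-\frac\nu2,
\]
with equality throughout at the minimizer just constructed. Every solution of Problem \ref{P2} therefore minimizes $\widetilde E$, and has $w_k\neq0$ for all $k$.

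\medskip
\noindent\textbf{Proof of Theorem \ref{T2}}

Extend $\varphi$ to a $C^2$ function on $\mathbb R$. We apply Lemma \ref{L2}, choosing $C$, $\mathcal W$, $\nu$, $g^0$ in this order and then setting $Y=(\varphi[M^0]+\nu I)C$.

\emph{The coefficients.} Split the examples into $q+1$ balanced \emph{classes}. Using (\ref{Esize}), split each class into $q$ \emph{groups} of at least three examples. Let $v_1,\dots,v_{q+1}$ be the vertices of a regular simplex centered at the origin of $\mathbb R^q$. For each class $\alpha$, choose a basis $v_{\alpha1},\dots,v_{\alpha q}$ of $\mathbb R^q$ consisting of vectors near $v_\alpha$, and set $c_i=v_{\alpha r}$ on its $r$-th group. If these vectors are near enough, $c_i^Tc_j$ is positive within classes and negative between classes.

\emph{The subspace for one class.} Fix a class $\alpha$ of size $n$, with groups of sizes $n_1,\dots,n_q$. In this step and the next, all vectors and matrices are restricted to the class. Let $U\in\{0,1\}^{n\times q}$ have the indicators of the groups as columns. Then $C$ equals $U$ times an invertible matrix.

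Let $\mathcal N$ be the space of symmetric $H$ with zero diagonal and $HU=0$. This condition says that every block of $H$ has zero row sums. It imposes $n_r$ independent equations on a diagonal block, because $n_r\geq3$. It imposes $n_r+n_{r'}-1$ on an off-diagonal block together with its transpose. Hence $\mathcal N$ has codimension $qn-\binom q2$.

Let $\mathcal V$ be the span of the matrices $M(e_i)$ and $M(u)$, where $u$ ranges over the columns of $U$. It consists of the matrices with off-diagonal entries
\[
H_{ij}=h_i+h_j+\begin{cases}\theta_r,& i,j\text{ both in group }r,\\0,&\text{otherwise},\end{cases}
\]
for arbitrary $h$ and $\theta$. We claim that $\mathcal V\cap\mathcal N=\{0\}$. Zero row sums in the $r$-th diagonal block make $(n_r-2)h_i$ constant on group $r$. Every block of $H$ is then constant apart from the zero diagonal, and its row sums force it to vanish.

The matrices $M(e_i)$ are linearly independent, and matrices of the form $M(h)$ span all symmetric matrices with zero diagonal. We can therefore extend the $M(e_i)$ to a basis of $\mathcal V$, and then to a basis of a complement $\mathcal W_\alpha$ of $\mathcal N$, using only matrices of this form. We have $\dim\mathcal W_\alpha=qn-\binom q2$.

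\emph{Curvature for one class.} With $P=\mathbf 1\mathbf 1^T/n$ and Frobenius norms, define
\[
Q_\alpha(H)=\varphi'(0)^2\left(\frac{\|PHC\|^2}{n+\nu}+\frac{\|(I-P)HC\|^2}{\nu}\right)-\varphi''(0)\sum_{i<j}(c_i^Tc_j)H_{ij}^2 .
\]
The expression in parentheses is $\|HC\|^2_{\mathbf 1\mathbf 1^T+\nu I}$.

Let $H^*\in\mathcal V$ correspond to $h_i=1/2$ and $\theta_r=1/(n_r-1)$, so that $H^*U=\mathbf 1\mathbf 1^TU$. Suppose $H\in\mathcal W_\alpha$ and $(I-P)HC=0$. Then $HU=\mathbf 1a^T$ for some $a\in\mathbb R^q$. Since $U^THU=(U^T\mathbf 1)a^T$ is symmetric, $a$ is a multiple of $U^T\mathbf 1$. As $\mathcal W_\alpha\cap\mathcal N=\{0\}$, it follows that $H$ is a multiple of $H^*$.

Put $\bar c=\sum_ic_i\neq0$. Then $\|PH^*C\|^2/n=\|\bar c\|^2$. Since all inner products within the class are positive and $n_r\geq3$,
\[
\sum_{i<j}(c_i^Tc_j)(H^*_{ij})^2=\frac12\sum_{r\neq r'}n_rn_{r'}v_{\alpha r}^Tv_{\alpha r'}+\sum_r\frac{n_r}{2(n_r-1)}\,n_r^2\|v_{\alpha r}\|^2\leq\frac34\|\bar c\|^2 .
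\]
If $\varphi''(0)<\frac43\varphi'(0)^2$, then $Q_\alpha$ is positive definite on $\mathcal W_\alpha$ for small $\nu$. Otherwise, take unit matrices with $Q_\alpha\leq0$ along a sequence $\nu\to0$. A limit point satisfies $(I-P)HC=0$, so it is a non-zero multiple of $H^*$. Passing to the limit gives $\varphi'(0)^2\leq\frac34\varphi''(0)$, a contradiction.

For the first assertion of the Theorem, remove from the basis of $\mathcal W_\alpha$ one element on which $H^*$ has a non-zero coefficient, and let $\mathcal W_\alpha$ denote the smaller span. It does not contain $H^*$, so the same argument gives positive definiteness without the extra hypothesis. In either case, fix a value of $\nu$ that works for all classes.

\emph{Condition (a).} Let $\mathcal W$ consist of the $H\in\mathcal S$ whose restriction to each class $\alpha$ belongs to $\mathcal W_\alpha$, with arbitrary entries between classes. Its dimension is $N_q(\ell)$, or $N_q(\ell)-q-1$ if basis elements were removed.

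Set $g^0_i=\alpha T$ on class $\alpha$. Between classes, use the coordinates $Z_{ij}=\varphi''(M^0_{ij})^{1/2}H_{ij}$. By Cauchy--Schwarz, $\varphi'(t)^2/\varphi''(t)\leq\varphi(t)$, which tends to zero as $t\to\infty$. Also, $\varphi[M^0]$ tends to a block diagonal matrix with blocks $\mathbf 1\mathbf 1^T$ as $T\to\infty$. In these coordinates, the form (\ref{EJ2}) therefore converges to
\[
\sum_\alpha Q_\alpha+\sum_{\substack{i<j\\ \text{in different classes}}}|c_i^Tc_j|\,Z_{ij}^2 .
\]
The limit is positive definite, so (a) holds for a large $T$, which we fix.

\emph{Condition (b).} Dropping the last term of (\ref{Eray}) gives
\[
J(tM^0)\geq J(M^0)+\sum_{\substack{i,j\\ \text{in different classes}}}|c_i^Tc_j|\big(\varphi(tM^0_{ij})-\varphi(M^0_{ij})\big).
\]
The right side is strictly convex and has negative derivative. At $t=1$, it has the same value and derivative as the left side. This proves (b).

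\emph{Condition (c).} Let $\mathcal A_\alpha$ be the set of vectors $u$ supported on class $\alpha$ with $M(u)\in\mathcal W$. It contains the indicator of the class and all but at most one of its coordinate vectors, so it spans all vectors supported on the class. For $u\in\mathcal A_\alpha$ and $u'\in\mathcal A_{\alpha'}$ with $\alpha\neq\alpha'$, we have $M(u+u')\in\mathcal W$ and
\[
M(u)+M(u')-M(u+u')=2(uu'^T+u'u^T).
\]
These differences span all entries between classes. The restrictions of the $M(u)$, $u\in\mathcal A_\alpha$, span $\mathcal W_\alpha$. Hence $\mathcal W$ has a basis $M(h^1),\dots,M(h^m)$.

Take $g^k_\delta=g^0+\delta h^k$. Within each class, $M(g^k_\delta)$ coincides with $\delta^2M(h^k)$, so $M(g^k_\delta)\in\mathcal W$. The determinant of these $m$ matrices in the chosen basis is a monic polynomial of degree $2m$ in $\delta$. They therefore span $\mathcal W$ for all small $\delta>0$, which proves (c).

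For the Gaussian kernel, $\varphi''(0)=\varphi'(0)^2$, and Theorem \ref{T1} gives the matching upper bound.

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}}

We apply Lemma \ref{L2} with $\nu=1$ and $Y=(\varphi[M^0]+I)C$. In the radial case, let $g^0$ have distinct coordinates.

In the dot-product case, let $\psi=1/(1+\varphi)$, fix $0<\varepsilon<\psi(0)-\psi(1)$, and let $\tau$ minimize $\psi(t)+\varepsilon\sqrt t$ over $t\geq0$. Then $\tau>0$. Since $\sqrt t$ is strictly concave, $\psi$ lies strictly above its tangent at $\tau$ at all other points. The second-order condition gives $\psi''(\tau)>0$, that is,
\begin{equation}\label{Etau}
(1+\varphi(\tau))\,\varphi''(\tau)<2\varphi'(\tau)^2 .
\end{equation}
Take $g^0=\sqrt\tau\,\mathbf 1$. Both $\varphi'(\tau)$ and $\varphi''(\tau)$ are positive, since $\varphi$ is not affine.

In both cases, split $\{3,\dots,\ell\}$ into $q+1$ balanced classes, and set $c_i=v_\alpha$ on class $\alpha$, with $v_\alpha$ the simplex vertices used above. Fix a unit vector $v$, and let $c_2$ be a negative multiple of $v$ so large that
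\begin{equation}\label{Eslope}
\sum_{i\geq2}(v^Tc_i)\,|\varphi'(M^0_{1i})|\,M^0_{1i}<0 .
\end{equation}
Finally, let $c_1=\omega v$, where $\omega$ will be large.

\emph{Condition (c).} Take the features $g^0$, $g^0+\delta e_i$ for $i\geq3$, and $g^0+\delta(e_i+e_j)$ for the pairs $i,j\geq3$ in different classes. Their number is $t_{q+1}(\ell-2)+\ell-1$. The mixed difference
\[
M(g^0+\delta e_i+\delta e_j)-M(g^0+\delta e_i)-M(g^0+\delta e_j)+M^0
\]
is a non-zero multiple of $E^{ij}=e_ie_j^T+e_je_i^T$. The span in (c) is thus generated by $M^0$, the $E^{ij}$, and the quotients $(M(g^0+\delta e_i)-M^0)/\delta$, which converge to matrices $B^i$.

The first column of $B^i$ is a non-zero multiple of $e_i$, that of $E^{ij}$ is zero, and $M^0_{21}\neq0$. Hence $M^0$, the $B^i$ and the $E^{ij}$ are linearly independent. Let $\mathcal W$ be their span.

\emph{Condition (a).} Write $H\in\mathcal W$ as $A/\omega+Z$, with $A$ in the span of $M^0$ and the $B^i$, and $Z$ in the span of the $E^{ij}$. Note that $Ae_1=0$ implies $A=0$. As $\omega\to\infty$, the form (\ref{EJ2}) in the variables $(A,Z)$ converges to
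\[
\|W\|_K^2-\tfrac12\varphi''(\tau)A_{11}^2+\sum_{3\leq i<j}|c_i^Tc_j|\,\varphi''(M^0_{ij})Z_{ij}^2,
\]
where the middle term is absent in the radial case, and
\[
W=(\varphi'[M^0]\odot A)e_1v^T+(\varphi'[M^0]\odot Z)C
\]
does not depend on $\omega$. In the dot-product case, the first row of $W$ is $\varphi'(\tau)A_{11}v^T$. By Cauchy--Schwarz,
\[
\|W\|_K^2\geq\frac{\varphi'(\tau)^2A_{11}^2}{1+\varphi(\tau)} .
\]
By (\ref{Etau}), the middle term is then at most a fixed fraction, less than one, of the first in absolute value. In both cases the limit is non-negative, and vanishes only if $Z=0$ and $W=0$, which forces $A=0$. Hence (a) holds for large $\omega$.

\emph{Condition (b), dot-product case.} We have
\[
J(tM^0)=\text{constant}+\frac{\|Y^T\mathbf 1\|^2}{\ell}\cdot\frac{\psi(t\tau)}{\ell-(\ell-1)\psi(t\tau)},
\]
and $Y^T\mathbf 1\neq0$ for large $\omega$. The function $u\mapsto u/(\ell-(\ell-1)u)$ is convex with positive derivative on $(0,1]$. By the choice of $\tau$, the function $t\mapsto J(tM^0)$ lies strictly above its tangent at $1$ for $t\neq1$. The slope is negative because $\psi'(\tau)<0$.

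\emph{Condition (b), radial case.} By (\ref{EJ1}) and (\ref{Eslope}), $p>0$ for large $\omega$. Let $\theta=\min\{|t-1|,1\}$. All constants below are independent of $t$ and $\omega$.

The matrix $K_t-K_1$ has zero diagonal, and the absolute values of its other entries lie between two positive multiples of $\theta$. For large $\omega$, the second row of $(K_t-K_1)C$ therefore has norm at least a positive multiple of $\omega\theta$. Since $K_t\preceq(\ell+1)I$, the last term of (\ref{Eray}) is at least $\gamma\omega^2\theta^2$, with $\gamma>0$.

For $i\neq j$ we have $c_i^Tc_j=O(\omega)$. For $0\leq t\leq2$, Taylor's formula near $t=1$ and boundedness elsewhere give
\[
-\langle C,(K_t-K_1)C\rangle=-p(t-1)+O(\omega\theta^2).
\]
For $t\geq2$, the left side is $O(\omega)$, while $p(t-1)>0$ and $\theta=1$. In both ranges,
\[
J(tM^0)-J(M^0)+p(t-1)\geq(\gamma\omega^2-O(\omega))\,\theta^2 .
\]
This proves (b) for large $\omega$.

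\medskip
\noindent\textbf{Proof of Theorem \ref{T4}}

Let $\tau=1/10$ and $d_{ab}=w_{ab}^2$, so that $t:=\sum d_{ab}\leq\tau$. Let $h_i$ be the sum of $d_{ab}$ over the pairs containing $i$, and put $u_i=e^{-h_i}$. The squared distance between the images of two distinct examples is $h_i+h_j$ if their labels agree, and $h_a+h_b+2d_{ab}$ otherwise. If $\Phi$ is the kernel matrix of the second layer and $S=\sum_iy_iu_i$, then
\[
A(d):=y^T\Phi y=\sum_i(1-u_i^2)+S^2+2\sum_{a,b}u_au_b(1-e^{-2d_{ab}}).
\]
Since $\sum_iy_if_2(f_1(x_i))=\ell$, Cauchy--Schwarz gives $\|f_2\|^2\geq\ell^2/A(d)$. When all $d_{ab}$ are equal and positive, $y$ is an eigenvector of $\Phi$ and this bound is attained.

We show that $A$ is strongly concave on $\{d\geq0,\ t\leq\tau\}$. Let primes denote derivatives in a direction $\Delta$, and put $k_i=h_i'$. The second derivative of the first sum is at most $-4e^{-2\tau}\|k\|^2$. Since $\sum y_i=\sum y_ih_i=0$, we have $S=\sum_iy_i(e^{-h_i}-1+h_i)$. Hence
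\[
|S|\leq\tau^2/2,\qquad(S')^2\leq2\tau^2\|k\|^2,\qquad|S''|\leq\|k\|^2,
\]
so that $(S^2)''\leq5\tau^2\|k\|^2$. The second derivative of the last term of $A$ is
\[
2\sum_{a,b}(k_a+k_b)^2u_au_b(1-e^{-2d_{ab}})-8\sum_{a,b}(k_a+k_b)\Delta_{ab}\Phi_{ab}-8\sum_{a,b}\Delta_{ab}^2\Phi_{ab}.
\]
The first of these terms is at most $8\sum_ih_ik_i^2\leq8\tau\|k\|^2$. The third is at most $-8e^{-4\tau}\|\Delta\|^2$. For the second, $|\Phi_{ab}-u_a|\leq h_b+2d_{ab}\leq3h_b$ gives
\[
\sum_{a,b}k_a\Delta_{ab}\Phi_{ab}\geq\sum_au_ak_a^2-3\tau\|k\|\|\Delta\|,
\]
and similarly with $a$ and $b$ exchanged. Altogether,
\begin{align*}
A''&\leq-(4e^{-2\tau}+8e^{-\tau}-5\tau^2-8\tau)\|k\|^2+48\tau\|k\|\|\Delta\|-8e^{-4\tau}\|\Delta\|^2\\
&\leq-9\|k\|^2+4.8\|k\|\|\Delta\|-5\|\Delta\|^2\ \leq\ -4\|\Delta\|^2 .
\end{align*}

Let $\bar d$ be the constant vector with sum $t$. By symmetry, the gradient of $A$ at $\bar d$ is orthogonal to $d-\bar d$. If $d$ has $s$ non-zero entries, then $\|d-\bar d\|^2\geq t^2\varepsilon$ with $\varepsilon=1/s-1/n^2$, as in the usual sparsity bound on the simplex \cite{Jaggi13}. Therefore
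\[
A(d)\leq\bar A(t)-2t^2\varepsilon,\qquad\bar A(t):=2n(1-e^{-2t/n})+2n^2e^{-2t/n}(1-e^{-2t/n^2}).
\]
On $[0,\tau]$ we have $\bar A'(t)\geq4e^{-2t/n}(1-2t/n)>2$, so the right side is increasing in $t$. It follows that $V=\ell^2/\bar A(\tau)$. Since $\bar A(\tau)\leq8\tau$, we also obtain $A(d)\leq(1-\varepsilon/40)\bar A(\tau)$, which proves the claim.

\end{document}
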